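# k-d Trees in One Fixed Frame Adapt to Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A k-d tree is known to adapt to the doubling dimension of a given data set after a random rotation. We show that the randomness can be removed. For fixed $\epsilon>0$ and large $n$, we construct one explicit linear isometry of $\mathbb R^n$ into at most $n^{1+\epsilon}$ coordinates that serves all data sets. For every set of $m$ points of doubling dimension $d$, a deterministic polynomial-time splitting rule builds a k-d tree of height $O(\log m)$ in these coordinates, in which the diameter of every cell halves within $O_\epsilon(d)$ levels.

We also determine the cost of fixing the split directions in advance. With the best list of $N\ge 2n$ directions, and for $70\le d\le\sqrt n$, the worst-case depth needed to reduce the diameter to a fraction $\rho\le 1/2$ is
$$\Theta\left(d\log\frac1\rho+d\log\Big(2+\frac{\log n}{\log (N/n)}\Big)\right).$$
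The directions attaining this bound are explicit when $N\ge n\,2^{c(\log\log n)^2}$ for an absolute constant $c$. For smaller $N$ they come from Kashin's theorem.

**Keywords and phrases** Data structures, k-d Tree, Intrinsic Dimension, Derandomization, Lower Bounds

## 1 Introduction

Bentley's k-d tree [3] partitions a point set by repeatedly comparing one coordinate with a threshold. Its cells are boxes, and moving down a level costs one comparison, however large the ambient dimension $n$ may be. This economy accounts for much of its use in search, quantization and regression. On full-dimensional data with $n$ large, however, it is a poor search structure, as Bazzani and Dasgupta have recently made precise [2].

Many data sets have far fewer degrees of freedom than coordinates. Navigating nets [20] and cover trees [4] were designed to exploit this. A standard way to count degrees of freedom is the following [12].

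▶ **Definition 1.** A set $S\subseteq\mathbb R^n$ has *doubling dimension at most $d$* if its intersection with any closed ball $B(x,r)$ is contained in a union of $2^d$ balls of radius $r/2$.

Throughout, $d\ge1$, $n\ge4$, and logarithms are to base 2. We identify a cell of a tree with the data points in it, so diameters are always diameters of data.

Dasgupta and Freund [6] asked how quickly diameters decrease down a tree, a rate that controls the error of tree-based regression [19]. They showed that the coordinate axes, a set of doubling dimension $O(\log n)$, force a k-d tree to spend $n$ levels on one halving. Their random projection tree draws a new direction in every cell, and halves a given cell in $O(d\log d)$ levels with constant probability. Dhesi and Kar [9] showed that it reduces the diameter to a fraction $\rho$ in $O(d\log(1/\rho)\log(d/\rho))$ levels. Trees with data-dependent directions have been analyzed in terms of average diameter and covariance dimension [25]. All these trees pay for an inner product in $\mathbb R^n$ at every level.

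Vempala [24] recovered single-coordinate comparisons by rotating the data once, at random. For a given set of $m$ points with $d\log d\le cn$, his tree halves diameters in $O(d\log d)$ levels with probability $1-me^{-\Omega(n)}$. Randomized directions also underlie the nearest neighbor guarantees of [7, 22]. In each of these results the data set is fixed before the coins are tossed. Vempala observes that his dependence on $m$ is unavoidable, since one basis holds a bounded amount of randomness and a large enough set will defeat it. This raises a basic question. Does adaptation to intrinsic dimension need randomness, or is there one system of coordinates that is good for every data set?

We show that such a system exists once some redundancy is allowed, and we determine how much is needed. For a list $V$ of vectors in $\mathbb R^n$, a *$V$-tree* is a binary partition tree whose tests have the form $\langle v,x\rangle\le\theta$ with $v\in V$. We call $V$ a *frame* if the map
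$$T_Vx=|V|^{-1/2}\big(\langle v,x\rangle\big)_{v\in V}$$
is an isometry. A $V$-tree for $S$ is then an ordinary axis-parallel tree for the congruent set $T_VS$. A query is transformed once, after which each level costs one comparison. For $N\ge2n$, put
$$\Lambda=2+\frac{\log n}{\log(N/n)}.$$

▶ **Theorem 2** (Main). *For every $n\ge 4$ and $N\ge 2n$ there is a frame $V$ of at most $N$ vectors in $\mathbb R^n$ with the following property. For every set $S\subset\mathbb R^n$ of $m$ points with doubling dimension at most $d$, the deterministic algorithm of Figure 1 builds a $V$-tree of height $O(\log m)$ with singleton leaves. For every cell $C$ of this tree and every cell $C'$ at least $\ell$ levels below it,*
$$\mathrm{diam}(C')\le\Lambda^{c_1}\,2^{-c_2\ell/d}\,\mathrm{diam}(C).$$
*If $N\ge n\,2^{c_0(\log\log n)^2}$, then $V$ can be constructed deterministically in time polynomial in $N$, and $T_V$ can then be applied to a vector in $O(N)$ operations. Here $c_0,c_1,c_2$ are positive absolute constants.*

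The algorithm is not told $d$. It uses a number of real arithmetic operations polynomial in $m$, $N$ and the logarithm of the ratio between the largest and smallest distances in $S$.

Taking $N=n^{1+\epsilon}$ with $\epsilon\le 1$ gives $\Lambda=2+1/\epsilon$, so $O(d\log(2/\epsilon))$ levels halve every cell. For fixed $\epsilon$ this improves on the $O(d\log d)$ of [6, 24]. It also has no failure probability and no condition on $m$ or $d$. The data may even be chosen by someone who knows the frame.

The bound cannot be improved by any choice of directions or any splitting rule.

▶ **Theorem 3** (Lower bound). *Let $N\ge2n$, $70\le d\le\sqrt n$ and $0<\rho\le1/2$. For every list $V$ of at most $N$ vectors in $\mathbb R^n$ there is a finite set $S$ of doubling dimension at most $d$ with the following property. Every $V$-tree whose leaves have diameter at most $\rho\,\mathrm{diam}(S)$ has height at least $c_3\,d\log(\Lambda/\rho)$, where $c_3>0$ is an absolute constant.*

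In this range of parameters, then, the optimal depth is $\Theta(d\log(\Lambda/\rho))$. Two orthonormal bases achieve $\Theta(d\log\log n+d\log(1/\rho))$, so the ambient dimension is paid for once rather than at every halving. The dependence on $n$ disappears exactly when $N\ge n^{1+\Omega(1)}$.

As in [6, 24], the guarantees concern diameters, and we prove no bound on the cost of a backtracking search. Our rule also picks the splitting coordinate by looking at the data, as does the rule of Friedman, Bentley and Finkel [11]. A deterministic rule has to do this: if the order of the directions is fixed, two points can agree on the first $n-1$ of them. We have not tried to optimize the constants or the construction time.

Several ingredients come from earlier work.

- Chaining over the nets of a doubling set is used in [6, 16, 24].
- The weighting scheme follows the strategies for searching with lies [23] and the weighted majority algorithm [21]. New weight is injected at each step as in [14]. Reweighting was used to build partition trees in [26].
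- The explicit frame combines Indyk's use of unbiased bases and extractors [15] (see also [10]) with the gradual dimension reduction of Kane, Meka and Nelson [17].

What is new, to our knowledge, is the splitting rule, the parameter $\Gamma$ of a frame that governs its performance, frames for which $\Gamma$ has optimal order, and the matching lower bound.

## 2 Algorithm

The algorithm works with any frame that has the two properties below. Probabilities refer to a uniformly chosen $v\in V$. Being a frame means that $\mathbb E\langle v,x\rangle^2=\|x\|^2$ for all $x$. Put $J=\lceil\log|V|\rceil$. Taking $x$ to be a frame vector shows that every frame vector has norm at most $\sqrt{|V|}\le2^J$.

▶ **Definition 4.** A frame is *$\beta$-spread* if $\Pr(|\langle v,x\rangle|\ge\beta)\ge\beta$ for every unit vector $x$. A *profile* of the frame is a nondecreasing sequence $\psi_1,\dots,\psi_J$ with $\psi_j\ge2j$ such that
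$$\Pr\big(|\langle v,x\rangle|>2^j\big)\le2^{-\psi_j}$$
for every unit vector $x$ and every $j$. The *cost* of the profile is $\Gamma=\sum_{j=1}^J1/\psi_j$.

By Chebyshev's inequality, $\psi_j=2j$ is always a profile. Fix a $\beta$-spread frame with a profile, and let $g=\lceil32/\beta\rceil$. In our frames $\beta$ is an absolute constant.

**Clusters.** Let $C$ be a cell with at least two points, and put $r_b=4^{-b}\,\mathrm{diam}(C)$. We define nested partitions of $C$ into *clusters*. The only cluster at level 0 is $C$, with any of its points as center. To subdivide a cluster at level $b$, choose a maximal subset of it with pairwise distances greater than $r_{b+1}$. These points are the centers of its children, and every point of the cluster joins its nearest center.

Let $x_b$ be the center of the level-$b$ cluster containing $x$. Then
$$\|x-x_b\|\le r_b,\qquad\|x_{b+1}-x_b\|\le r_b. \tag{1}$$
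Give $C$ mass $\omega(C)=1$, and divide half the mass of each cluster equally among its children. The masses at level $b$ sum to $2^{-b}$.

The *scale* of two distinct points $x,y\in C$ is the integer $a\ge1$ with $r_a<\|x-y\|\le r_{a-1}$. Let $a^*$ be the largest scale that occurs. A vector $v\in V$ is *noisy* for $(x,a)$ if
$$|\langle v,x_{a+j+1}-x_{a+j}\rangle|>2^j\,r_{a+j} \tag{2}$$
for some $j\ge g$, and the least such $j$ is its *offset*. By (1), an offset is at most $J$.

**Tokens.** The algorithm passes a list of weighted tokens down the tree. The cell $C$ creates the following ones.

- A *pair token* on each pair of distinct points of $C$, with weight $|C|^{-2}$.
- A pair token on the centers of each pair of distinct clusters $P,P'$ of a common level $b$, for $1\le b\le a^*+g$, with weight $\omega(P)\omega(P')$.
- A *chain token* $(a,i,P)$ for each $1\le a\le a^*$, each $g\le i\le J$ and each cluster $P$ of level $a+i+1$, with weight $2^{-a}\omega(P)$.

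The three kinds have total weight at most $1/2$, $1/6$ and $1/3$ respectively, so at most 1 altogether. A token always refers to the clusters of the cell that created it.

A vector $v$ *resolves* a pair token on $p,q$ if $|\langle v,p-q\rangle|\ge\beta\|p-q\|$. The *position* of the token is $\langle v,(p+q)/2\rangle$.

For a chain token $t=(a,i,P)$, pick $x\in P$. Set $f_t(v)=2^{\psi_j/2}$ if $v$ is noisy for $(x,a)$ with offset $j\le i$, and $f_t(v)=1$ otherwise. This value does not depend on the choice of $x$, because $P$ determines $x_b$ for all $b\le a+i+1$.

Let $w_t$ be the current weight of token $t$. Let $W_{\rm pair}$ be the total weight of the pair tokens, and $W_{\rm res}(v)$ the total weight of those resolved by $v$. Define
$$F(v)=\Big(1+\frac\beta8\Big)\Big(W_{\rm pair}-\frac14W_{\rm res}(v)\Big)+\frac12\sum_{\text{chain tokens }t}w_t\,f_t(v).$$

> **Frame k-d Tree.** Run Split$(S,\emptyset)$, then contract every node that has an empty child.
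>
> **Split$(C,\mathcal T)$.** If $|C|\le1$, return $C$. Otherwise:
>
> 1. Add the tokens created by $C$ to $\mathcal T$.
> 2. Choose $v\in V$ minimizing $F(v)$.
> 3. Let $\theta$ be a weighted median of the positions of the pair tokens resolved by $v$ (any value if there are none).
> 4. Let $C^-=\{x\in C:\langle v,x\rangle\le\theta\}$ and $C^+=C\setminus C^-$.
> 5. Multiply the weight of each pair token by $1+\beta/8$, and that of each chain token $t$ by $f_t(v)/2$. Make two copies $\mathcal T^-,\mathcal T^+$ of the list.
> 6. *Penalize*, by halving its weight, each resolved token in $\mathcal T^-$ with position $\ge\theta$, and each resolved token in $\mathcal T^+$ with position $\le\theta$.
> 7. Return $[\,$Split$(C^-,\mathcal T^-)$, Split$(C^+,\mathcal T^+)\,]$.

**Figure 1** The Frame k-d Tree algorithm

The tokens are discarded once the tree is built.

## 3 Analysis

### 3.1 Outline

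Suppose two distant points $x,y$ stay in the same cell for a long time. Approximate them by nearby cluster centers $p,q$. If $p$ and $q$ were exact, their token would never be penalized, and its weight would grow geometrically. The total weight is bounded, so this cannot continue for long.

The difficulty is that a fixed frame can magnify the small errors $x-p$ and $y-q$ by a factor as large as $\sqrt{|V|}$. A noisy cut then acts like a lie in a game of twenty questions. The chain tokens limit the number of lies. Specifying $x$ to one more level of precision takes $O(d)$ bits, while a noisy cut at offset $j$ uses up about $\psi_j$ bits. Apart from a small fraction of all cuts, this leaves about $\sum_j d/\psi_j=d\,\Gamma$ lies.

It remains to construct frames with $\Gamma=O(\log\Lambda)$. This is much weaker than asking for Gaussian tails, and the slack is what lets us do it with few vectors. We construct the frames in Section 3.3 and analyze the tree in Section 3.4.

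### 3.2 Preliminaries

We use the inequalities of Khintchine, Hoeffding and Paley–Zygmund, and the following four results.

▶ **Lemma 5** (Kashin [18]; see [1, Lecture 4]). *There is an absolute constant $\kappa>0$ such that, for every $n$, some orthogonal matrix $U$ satisfies $\|x\|_1+\|Ux\|_1\ge\kappa\sqrt n\,\|x\|$ for all $x\in\mathbb R^n$.*

▶ **Lemma 6** (Kerdock bases [5]). *In dimension $4^u$ there are $4^u/2$ explicit orthonormal bases such that vectors from different bases have inner product $\pm2^{-u}$. Each is obtained from the Walsh–Hadamard basis by changing the signs of some coordinates.*

▶ **Lemma 7** (Guruswami, Umans and Vadhan [13]). *Let $L$ be a power of two, let $1\le k\le\log L$ be an integer, and let $0<\delta<1/2$. There is an explicit map $\mathrm{Ext}:[L]\times[D]\to[M]$, where $M=2^{\lceil k/2\rceil}$ and $D$ is a power of two with $\log D=O(\log\log L+\log(1/\delta))$, with the following property. If a random variable $X$ takes no value with probability above $2^{-k}$, and $Y$ is independent and uniform, then $\mathrm{Ext}(X,Y)$ is within total variation distance $\delta$ of uniform.*

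▶ **Lemma 8** ([8]). *Let $H$ be a $p\times q$ matrix of independent standard Gaussians, and let $t>0$. Then $\|H\|\le\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$. If $p\ge q$, its least singular value is at least $\sqrt p-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$.*

### 3.3 Frame properties

We build the frame by reducing the dimension to 1 in stages. A *stage* from $\mathbb R^\nu$ to $\mathbb R^{\nu'}$ is a finite list of $\nu'\times\nu$ matrices such that a uniformly chosen member $A$ satisfies $\mathbb E\|Ax\|^2=\|x\|^2$ for all $x$. It is *$(\eta,\delta)$-accurate* if for every $x$ the event
$$\big|\,\|Ax\|^2-\|x\|^2\big|>\eta\|x\|^2,$$
which we call *failure*, has probability at most $\delta$. Its *expansion* is the length of the list times $\nu'/\nu$.

Stages are composed by choosing their matrices independently, and expansions then multiply. Padding with zeros is a stage that never fails. A stage from $\mathbb R^n$ to $\mathbb R$ is a frame, and its size is $n$ times its expansion.

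The first lemma is a version of the basic step in [15]. Its expansion is small, but its failure probability is only moderately small.

▶ **Lemma 9.** *There is an absolute constant $c_4\ge1$ with the following property. Let $s\ge1$ and $\nu$ be integers with $s\ge\log\log\nu$ and $\nu\ge2^{c_4s}$. Then there is an explicit $(2^{-s},2^{-s})$-accurate stage from $\mathbb R^\nu$ to a dimension at most $\nu^{7/8}$, with expansion $2^{O(s)}$. All images of a vector can be computed in $2^{O(s)}\nu$ operations.*

**Proof.** Put $\epsilon=2^{-s}$ and $t=16/\epsilon^2$. Pad the input to dimension $4^u\in[\nu,4\nu)$. For $c_4$ large, Lemma 6 supplies $t$ bases, which we take as the rows of matrices $B_1,\dots,B_t$. For a unit vector $x$, let
$$y=t^{-1/2}(B_1x,\dots,B_tx).$$
This is a unit vector with $L=t4^u$ coordinates.

By Gershgorin's theorem, the Gram matrix of any $2^u$ of the basis vectors has norm at most 2. So any $2^u$ coordinates of $y$ carry squared norm at most $2/t$. Fewer than $2^u$ coordinates have $y_i^2>2^{-u}$. Conditioning on the other coordinates shows that the distribution $(y_i^2)$ is within total variation distance $2/t$ of one whose probabilities are all at most $2^{1-u}$.

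Apply Lemma 7 with $k=u-1$ and $\delta=1/t$. Then $D=2^{O(s)}$ and $M\ge\nu^{1/4}/2$. For $z\in[M]$, form a block $y^z$ that has an entry $y_i/\sqrt D$ for each pair $(i,e)$ with $\mathrm{Ext}(i,e)=z$. Let $b_z$ be its length, and let $b=LD/M$. The extractor property, applied to the distribution above and to the uniform distribution, gives
$$\sum_z\Big|\|y^z\|^2-\frac1M\Big|\le\frac6t,\qquad\sum_z|b_z-b|\le\frac{2bM}t.$$

Cut each block with $b_z>2b$ into $\lceil b_z/(2b)\rceil$ pieces of length at most $2b$. Cutting it creates at most $(b_z-b)/b$ extra pieces. Hence the total number $M'$ of pieces, counting uncut blocks, lies between $M$ and $(1+2/t)M$. At most $4M/t$ pieces come from cut blocks.

The stage outputs $\sqrt{M'}$ times a uniformly chosen piece, padded to length $2b$. This is linear in $x$, and its mean squared norm is 1. At most $12M/(t\epsilon)$ blocks have $|M\|y^z\|^2-1|>\epsilon/2$. Any other uncut block gives an output with squared norm in $[1-\epsilon,1+\epsilon]$. So the failure probability is at most $4/t+12/(t\epsilon)\le\epsilon$.

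The expansion is $2bM'/\nu\le16tD=2^{O(s)}$. The output dimension is $2b\le2^{O(s)}\nu^{3/4}$, which is at most $\nu^{7/8}$ for $c_4$ large. Computing all outputs takes $t$ Walsh–Hadamard transforms and some copying, and $\log\nu\le2^s$. ◀

The second lemma has a much smaller failure probability. We can afford it once the dimension is low.

▶ **Lemma 10.** *Let $b$ be a power of two, and let $p\ge2$ be even with $4p^{3/2}\le b^{1/8}$. There is an explicit $(b^{-1/8},b^{-p/4})$-accurate stage from $\mathbb R^{b^2}$ to $\mathbb R^b$ consisting of $b^{8p}$ matrices, each of operator norm at most $b$.*

**Proof.** Let the $b^3$ entries of $A$ be $\pm b^{-1/2}$, with $2p$-wise independent uniform signs. Polynomials of degree less than $2p$ over the field with $b^4$ elements give such a family of size $b^{8p}$. Each matrix has Frobenius norm $b$.

For a unit vector $x$ we have $\|Ax\|^2-1=b^{-1}\sum_{i=1}^b(Y_i^2-1)$, where $Y_i$ is a signed sum of the coordinates of $x$. This has mean zero. Its $p$-th power has degree $2p$ in the signs, so we may compute its $p$-th moment as if they were fully independent.

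Khintchine's inequality gives $\|Y_i^2-1\|_{L^p}\le2p$. Symmetrization, followed by the inequalities of Khintchine and Minkowski, gives
$$\big\|\,\|Ax\|^2-1\big\|_{L^p}\le\frac{2\sqrt p}{b}\Big(\sum_i\|Y_i^2-1\|_{L^p}^2\Big)^{1/2}\le\frac{4p^{3/2}}{\sqrt b}\le b^{-3/8}.$$
Markov's inequality finishes the proof. ◀

▶ **Lemma 11.** *There is an absolute constant $c_5$ with the following property. Let $s\ge c_5\log\log n$ be an integer, and put $h=\log(2+(\log n)/s)$. Then there is an explicit $\frac1{24}$-spread frame $V$ in $\mathbb R^n$ of size at most $n2^{O(sh)}$, with an explicit profile of cost $O(h)$. The map $T_V$ can be applied in $n2^{O(sh)}$ operations.*

**Proof.** By the choice of $c_5$, we may assume that $s$ exceeds any given absolute constant. The construction has three parts.

*Part 1.* Apply Lemma 9 with parameter $s$ until the dimension is below $2^{c_4s}$. This takes $O(h)$ stages. Since $h\le2\log\log n$, their failure probabilities sum to at most $2^{-s/2}$, and so do their accuracies $\eta$.

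*Part 2.* Let $\lambda_0=2^k$ be the power of two in $[c_4s,2c_4s)$, and put $\lambda_l=\lambda_0/2^l$. Let $I$ be the first index with $\lambda_I\le k$. Then $\lambda_I>k/2$ and $1\le I\le k$. Pad to dimension $2^{\lambda_0}$. For $l=1,\dots,I$, apply Lemma 10 with $b=2^{\lambda_l}$ and $p=4l^2$. Its hypothesis holds because $32k^3\le2^{k/16}$ for large $k$. Stage $l$ is $(2^{-\lambda_l/8},2^{-l^2\lambda_l})$-accurate, and it has $2^{32l^2\lambda_l}$ matrices.

*Part 3.* The dimension is now $2^{\lambda_I}\le\lambda_0$. Take the inner product with a uniformly chosen sign vector $\sigma$.

We have $\sum_l l^2\lambda_l\le6\lambda_0=O(s)$. So Parts 2 and 3 together have expansion $2^{O(s)}$, and take $2^{O(s)}$ operations per input vector. The bounds on size and time follow.

Fix a unit vector $x$. Over Parts 1 and 2, the accuracies sum to at most $1/50$, and so do the failure probabilities. As long as no stage has failed, the squared norm of the current vector therefore lies in $[1/2,2]$.

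*Spread.* With probability at least $1/2$ no stage fails. Let $y$ be the vector entering Part 3. Since $\mathbb E\langle\sigma,y\rangle^4\le3\|y\|^4$, the Paley–Zygmund inequality gives $\langle\sigma,y\rangle^2\ge\|y\|^2/2$ with probability at least $1/12$. Hence $\Pr(|\langle v,x\rangle|\ge1/2)\ge1/24$.

*Profile.* For $1\le l\le I$, let $E_l$ be the event that some stage fails, up to and including stage $l$ of Part 2. The sequence $i^22^{-i}$ begins $1/2,\,1,\,9/8$ and then decreases. Hence $i^2\lambda_i\ge l^2\lambda_l/3$ for $i\le l$, and $s/2\ge l^2\lambda_l/(5c_4)$. With $c=1/(10c_4)$ we obtain
$$\Pr(E_l)\le(l+1)\,2^{-2cl^2\lambda_l}\le2^{-cl^2\lambda_l},$$
where the last step uses $c\lambda_l\ge ck/2\ge\log(k+1)$. We now bound $\Pr(|\langle v,x\rangle|>2^j)$ in three ranges of $j$.

(a) Suppose $\lambda_l<j\le\lambda_{l-1}$, where $1\le l\le I$. The stages after stage $l$, including Part 3, have operator norms at most $2^{\lambda_l/2},2^{\lambda_{l+1}/2},\dots,2^{\lambda_I/2}$. Their product is at most $2^{\lambda_l}$. So outside $E_l$ we have $|\langle v,x\rangle|\le2^{\lambda_l+1}\le2^j$, and the exponent $cl^2\lambda_l$ is valid. There are $\lambda_l$ such values of $j$, and together they contribute $1/(cl^2)$ to the cost. The sum over $l$ is $O(1)$.

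(b) Suppose $j\le\lambda_I$. By Hoeffding's inequality in Part 3, the probability is at most $\Pr(E_I)+2\exp(-4^{j-1})$. This is at most $2^{2-\mu}$, where $\mu=\min(c\lambda_I,4^{j-1})$. It is also at most $2^{-2}$ by Chebyshev's inequality. So the exponent $\mu/2$ is valid. These values of $j$ contribute at most $\sum_{j\le\lambda_I}\big(2/(c\lambda_I)+2\cdot4^{1-j}\big)=O(1)$.

(c) For $\lambda_0<j\le J$, use the exponent $2j$. Since $J\le\log n+O(sh)$, these values contribute $O(\log(2+J/s))=O(h)$.

An exponent valid for $j$ is valid for all larger indices. So we may take $\psi_j$ to be the maximum of $2j$ and the exponents found for indices up to $j$. This is a profile of cost $O(h)$. ◀

▶ **Lemma 12.** *There is an absolute constant $\beta>0$ such that, for every $N\ge2n$, some $\beta$-spread frame of at most $N$ vectors has a profile of cost $O(\log\Lambda)$. If $N\ge n2^{c_0(\log\log n)^2}$, the frame and profile are explicit, and $T_V$ takes $O(N)$ operations.*

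**Proof.** Let $u=\log(N/n)$, and note that $1\le\log\Lambda\le2\log\log n$.

Suppose first that $u\ge c_0(\log\log n)^2$. Take $s=\lfloor u/(c_6\log\Lambda)\rfloor$ for a constant $c_6\ge1$. If $c_0$ is large in terms of $c_6$, then $s\ge c_5\log\log n$ and $s\ge u/(2c_6\log\Lambda)$. It follows that $2+(\log n)/s\le2c_6\Lambda^2$. So in Lemma 11,
$$h\le(3+\log c_6)\log\Lambda,\qquad sh\le u\,(3+\log c_6)/c_6.$$
For a large absolute constant $c_6$, the size and time bounds of that lemma are at most $N$. The cost is $O(\log\Lambda)$.

Otherwise $\Lambda\ge2+\log n/(c_0(\log\log n)^2)$, so $\log\log n=O(\log\Lambda)$. Let $V$ consist of the rows of $\sqrt n\,I$ and $\sqrt n\,U$, with $U$ from Lemma 5. This is a frame of size $2n$, and $\mathbb E|\langle v,x\rangle|\ge\kappa/2$ for unit $x$. By the Paley–Zygmund inequality, $|\langle v,x\rangle|\ge\kappa/4$ with probability at least $\kappa^2/16$. The profile $\psi_j=2j$ has cost $O(\log\log n)$. ◀

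### 3.4 Proof of Main Theorem

Run the algorithm with the frame of Lemma 12. We analyze the tree before contraction, which can only bring cells closer together. Since $\beta$ and $g$ are absolute constants, we absorb them into $O(\cdot)$. We need two lemmas, whose proofs come at the end of this section.

▶ **Lemma 13** (Total weight). *After Step 1 at any node, the tokens have total weight at most $8/\beta$.*

▶ **Lemma 14** (Noisy cuts). *Let $C'$ be a cell with at least two points, $\ell$ levels below $C$. Let $x\in C'$ and $1\le a\le a^*$, where clusters and scales are those of $C$. Of the $\ell$ cuts on the path from $C$ to $C'$, at most $\ell/g+O(d(a+\Gamma))$ use a vector that is noisy for $(x,a)$.*

We start with two observations. The first is that a level-$b$ cluster $P$ has
$$\omega(P)\ge2^{-4db}. \tag{3}$$
Indeed, by (1) and Definition 1, a level-$b$ cluster is covered by $2^{3d}$ balls of radius $r_b/8=r_{b+1}/2$. Each such ball holds at most one center of a child. So a cluster has at most $2^{3d}$ children, and (3) follows by induction.

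The second observation is this.

$(*)$ *If $x$ and $y$ go to the same child, and the position of a pair token lies strictly between $\langle v,x\rangle$ and $\langle v,y\rangle$, then the token is not penalized in that child.*

This holds because the position is less than $\theta$ if the child is $C^-$, and greater than $\theta$ if it is $C^+$.

*Height.* Suppose a cell at depth $\ell$ contains two points $x\ne y$. The root created a token on $x,y$ with weight $m^{-2}$. Whenever this token is resolved, its position lies strictly between $\langle v,x\rangle$ and $\langle v,y\rangle$. By $(*)$ it is never penalized on the path to the cell. Lemma 13 gives $(1+\beta/8)^\ell\le8m^2/\beta$, so the height is $O(\log m)$.

In particular the algorithm terminates, with $O(m\log m)$ nodes. Each node needs only the clusters up to level $a^*+g+J+1$, and creates polynomially many tokens. This gives the running time stated after Theorem 2.

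*Diameter.* Let $C'$ be $\ell$ levels below $C$, and assume it has at least two points. Choose $x,y\in C'$ at distance $\mathrm{diam}(C')$, and let $a$ be their scale in $C$. Put $p=x_{a+g}$ and $q=y_{a+g}$. By (1),
$$\|p-q\|\ge r_a-2r_{a+g}\ge r_a/2.$$
So $C$ created a token on $p,q$, and by (3) its initial weight is at least $2^{-8d(a+g)}$.

Consider a cut on the path whose vector $v$ resolves this token and is noisy for neither $(x,a)$ nor $(y,a)$. The values $\langle v,p\rangle$ and $\langle v,q\rangle$ lie on opposite sides of the position, each at distance at least $\beta r_a/4$ from it. On the other hand, $x_b=x$ for large $b$, and (2) fails for every $j\ge g$. Therefore
$$|\langle v,x-p\rangle|\le\sum_{j\ge g}2^jr_{a+j}=2^{1-g}r_a<\beta r_a/4,$$
and the same bound holds for $y-q$. So the position lies strictly between $\langle v,x\rangle$ and $\langle v,y\rangle$, and by $(*)$ there is no penalty.

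Penalties on the path therefore occur only at cuts that are noisy for $(x,a)$ or $(y,a)$. By Lemma 14, their number $Z$ satisfies
$$Z\le2\ell/g+O(d(a+\Gamma))\le\beta\ell/16+O(d(a+\Gamma)).$$
By Lemma 13 at $C'$,
$$2^{-8d(a+g)}\,(1+\beta/8)^\ell\,2^{-Z}\le8/\beta.$$
Take logarithms and use $\log(1+\beta/8)\ge\beta/8$. This gives $\ell\le Kd(a+\Gamma)$ for an absolute constant $K$. Hence
$$\mathrm{diam}(C')\le4^{1-a}\,\mathrm{diam}(C)\le4^{1+\Gamma}\,4^{-\ell/(Kd)}\,\mathrm{diam}(C).$$
Since $\Gamma=O(\log\Lambda)$ and $\Lambda\ge2$, Theorem 2 follows. ◀

It remains to prove the two lemmas.

**Proof of Lemma 13.** Let $W$ be the total weight after Step 1. Because $\theta$ is a weighted median, in each child the penalized tokens carry at least half of the resolved weight. So each child inherits total weight at most $F(v)$.

We bound the average of $F$ over $V$. The frame is $\beta$-spread, so $\mathbb E\,W_{\rm res}(v)\ge\beta W_{\rm pair}$. By (1) and the definition of a profile, (2) holds for a given $j$ with probability at most $2^{-\psi_j}$. Thus every chain token has
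$$\mathbb Ef_t(v)\le1+\sum_{j=g}^J2^{-\psi_j/2}\le1+2^{1-g}\le\frac32.$$
Consequently
$$\mathbb EF(v)\le\Big(1+\frac\beta8\Big)\Big(1-\frac\beta4\Big)W_{\rm pair}+\frac34(W-W_{\rm pair})\le\Big(1-\frac\beta8\Big)W.$$
The minimizing $v$ does at least as well. The child adds weight at most 1. The lemma follows by induction, since $(1-\beta/8)(8/\beta)+1=8/\beta$. ◀

**Proof of Lemma 14.** If $J<g$, no vector is noisy. Otherwise, let $k_j$ be the number of cuts on the path that are noisy for $(x,a)$ with offset $j$, and put $U_i=\sum_{j=g}^ik_j\psi_j$.

For $g\le i\le J$, consider the chain token $(a,i,P)$ created by $C$ with $x\in P$. By (3), its weight at $C'$ is at least
$$2^{-a}\,2^{-4d(a+i+1)}\,2^{-\ell}\,2^{U_i/2}.$$
By Lemma 13 this is at most $8/\beta$. Therefore $U_i\le A+8d(i-g)$, where
$$A=2\ell+2a+8d(a+g+1)+2\log(8/\beta)=2\ell+O(da).$$
The sequence $1/\psi_j$ is nonincreasing, so summation by parts gives
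$$\sum_{j=g}^Jk_j=\sum_{j=g}^{J-1}U_j\Big(\frac1{\psi_j}-\frac1{\psi_{j+1}}\Big)+\frac{U_J}{\psi_J}\le\frac A{\psi_g}+\sum_{j=g+1}^J\frac{8d}{\psi_j}.$$
Since $\psi_g\ge2g$, this is at most $\ell/g+O(da)+8d\,\Gamma$. ◀

## 4 Lower Bound

The hard set is a Cantor set in dimension $O(d)$, slightly bent inside $\mathbb R^n$. The address of each point names a collection of vectors of $V$, and the bending makes the point orthogonal to all of them. Finer digits of the address name smaller collections and so cause less bending. This keeps the doubling dimension low.

Repeating vectors if necessary, assume $|V|=N$. Put $k=\lfloor d/70\rfloor\ge1$ and $q=14k$.

▶ **Lemma 15.** *Suppose $Z\subset\mathbb R^q$ is finite, and $\phi:Z\to\mathbb R^n$ multiplies each distance by a factor in $[2/3,4/3]$. Then $\phi(Z)$ has doubling dimension at most $5q\le d$.*

**Proof.** Inside a ball of radius $t$, take a maximal subset of $\phi(Z)$ with pairwise distances greater than $t/2$. The balls of radius $t/2$ around its points cover the part of $\phi(Z)$ in the ball. The preimages of these points have pairwise distances between $3t/8$ and $3t$. Comparing volumes in $\mathbb R^q$ shows that there are at most $17^q\le2^{5q}$ of them. ◀

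▶ **Lemma 16.** *Suppose $\log\Lambda\ge16$. There are an integer $r\ge\frac12\log\Lambda$ and a finite set $S\ni0$ of doubling dimension at most $d$ with the following property. For any $kr$ vectors of $V$, some $x\in S$ is orthogonal to all of them and has $\|x\|>0.9\,\mathrm{diam}(S)$.*

**Proof.** The hypothesis forces $\log n\ge2^{16}-2$, which justifies the numerical estimates below. Put
$$\tau_1=\frac1{100\lceil N/n\rceil},\qquad\tau_{i+1}=\tau_i^2,\qquad M_i=\tau_i^{-6}.$$
Let $r$ be the number of indices $i$ with $M_i\le n^{1/4}$, so that $r\le\log\log n$. We have $1/\tau_1\le(N/n)^9$. So $M_{r+1}>n^{1/4}$ gives $216\cdot2^r>\Lambda-2$, and hence $r\ge\log\Lambda-8\ge\frac12\log\Lambda$.

*Addresses.* For each $i\le r$, divide $V$ into $kM_i$ groups of size at most $N/(kM_i)+1$. An *$i$-th digit* is a choice of $k$ of these groups. It names at most $N/M_i+k$ vectors. The number of $i$-th digits is at most $(eM_i)^k\le\tau_i^{-7k}$.

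By a volume argument, the ball $B(0,\tau_i)\subset\mathbb R^q$ contains at least $(10\tau_i)^{-q}\ge\tau_i^{-7k}$ points at pairwise distances at least $10\tau_i^2$. Assign a distinct such point $p_i(w_i)$ to each $i$-th digit $w_i$.

An *address* is a sequence of digits $w=(w_1,\dots,w_r)$. There are at most $n^k$ addresses. Fix a unit vector $z_0\in\mathbb R^q$, and set
$$z(w)=z_0+\sum_{i=1}^rp_i(w_i).$$
Then $\|z(w)-z_0\|\le0.01$. If $w$ and $w'$ first differ in digit $i$, then
$$\|z(w)-z(w')\|\ge10\tau_i^2-2\sum_{j>i}\tau_j\ge7\tau_i^2. \tag{4}$$

*Embedding.* Let $P_i^w$ be the orthogonal projection onto the span of the vectors named by $w_1,\dots,w_i$, with $P_0^w=0$. Then $Q_i^w=P_r^w-P_{i-1}^w$ is an orthogonal projection of rank at most
$$\sum_{j=i}^r\Big(\frac N{M_j}+k\Big)\le\frac{n\tau_i^5}{50}+rk.$$
Let $G$ be an $n\times q$ matrix with independent $N(0,1/n)$ entries. Apply Lemma 8 with $t=n^{0.3}$ to $\sqrt n\,G$, and to its projection onto the range of each $Q_i^w$. There are at most $rn^k\le\exp(n^{0.55})$ such projections, because $k\le\sqrt n$. By a union bound, we can fix $G$ whose singular values lie in $[0.99,1.01]$ and for which
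$$\|Q_i^wG\|\le\sqrt{\tau_i^5/50}+3n^{-0.2}\le\tau_i^2\qquad\text{for all }w\text{ and }i. \tag{5}$$
The last step uses $\tau_i^2\ge n^{-1/12}$. Define
$$x(w)=(I-P_r^w)\,G\,z(w),$$
and let $S$ consist of $0$ and all the points $x(w)$.

Since $P_r^w=Q_1^w$, (5) shows that every $x(w)$ is within $0.012$ of $Gz_0$. Hence $0.97\le\|x(w)\|\le1.03$ and $\mathrm{diam}(S)\le1.03$. In particular, $\|x(w)\|>0.9\,\mathrm{diam}(S)$.

*Doubling dimension.* Suppose $w$ and $w'$ first differ in digit $i$, and write $z=z(w)$ and $z'=z(w')$. Since $P_{i-1}^w=P_{i-1}^{w'}$,
$$x(w)-x(w')=G(z-z')-Q_1^wG(z-z')+(Q_i^{w'}-Q_i^w)Gz'.$$
By (5), the second term has norm at most $0.001\|z-z'\|$. By (4) and (5), the third has norm at most $2.02\,\tau_i^2\le0.29\|z-z'\|$. So the map sending $z(w)$ to $x(w)$ and $0$ to $0$ multiplies all distances by factors in $[2/3,4/3]$. Lemma 15 applies.

*Orthogonality.* Given $kr$ vectors of $V$, split them into $r$ batches of $k$. Some $i$-th digit names every vector in batch $i$. For the resulting address $w$, the point $x(w)$ is orthogonal to all $kr$ vectors. ◀

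**Proof of Theorem 3.** First let $S$ be a finite $(\rho/4)$-net of the unit ball of a $q$-dimensional subspace. Its doubling dimension is at most $d$ by Lemma 15. Suppose all leaves have diameter at most $\rho\,\mathrm{diam}(S)\le2\rho$. Their $(\rho/4)$-neighborhoods in the subspace cover the ball, and each has diameter at most $5\rho/2$. By the isodiametric inequality, there are at least $(5\rho/4)^{-q}\ge\rho^{-q/2}$ leaves. So the height is at least $(q/2)\log(1/\rho)=\Omega(d\log(1/\rho))$. This proves the theorem when $\log\Lambda<16$.

If $\log\Lambda\ge16$, consider also the set $S$ of Lemma 16. In a $V$-tree of height at most $kr$, the path of the point $0$ uses at most $kr$ vectors. Some $x\in S$ with $\|x\|>0.9\,\mathrm{diam}(S)$ is orthogonal to all of them, and so reaches the same leaf as $0$. This leaf has diameter greater than $\rho\,\mathrm{diam}(S)$. The height must therefore exceed $kr=\Omega(d\log\Lambda)$.

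Whichever of the two sets gives the larger bound requires height $\Omega(d\log(\Lambda/\rho))$. ◀
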